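\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\parindent=0pt
\parskip6pt

\title{Computing Stackelberg Equilibrium with Memory in Sequential Games without Chance: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SSE with Memory: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
In a Stackelberg equilibrium, a leader announces the strategy that serves her best, given that a follower will respond to it optimally. We consider two-player perfect-information games on directed acyclic graphs, with utilities at the leaves, no chance nodes, and randomized history-dependent strategies. The main theorem of Aradhye, Bo\v{s}ansk\'y and Hlav\'a\v{c}ek states that such a game has a Strong Stackelberg Equilibrium with linearly many memory states, computable in polynomial time. We give a short, self-contained proof. The memory is a single number, the expected utility promised to the follower, and we show that it can always be taken to be his utility at some leaf. One recurrence over these numbers yields both the optimal value and the strategies. We also derive the extension to graphs with cycles, for non-negative utilities and infinite plays worth zero.
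\end{abstract}

\section{Introduction}

A player can profit from fixing her strategy in advance and making it public. The \emph{Strong Stackelberg Equilibrium} (SSE) describes the best such commitment of one player, \emph{the leader}, when the other player, \emph{the follower}, responds optimally and resolves ties to her advantage.

We consider sequential games without chance, in which the players move along the edges of a graph, observe every move, and are paid on reaching a leaf. Letchford and Conitzer~\cite{LC} compute an SSE in polynomial time when the graph is a tree. On a directed acyclic graph (DAG), they prove the problem NP-hard for randomized strategies that depend only on the current node. Aradhye, Bo\v{s}ansk\'y and Hlav\'a\v{c}ek~\cite{ABH} let the strategies depend on the history. Their main theorem states that an SSE on a DAG can then be found in polynomial time and needs only linearly many memory states.

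Two things make this theorem nontrivial. The tree of histories can be exponentially large, so we cannot run the algorithm for trees on it. Moreover, the utility pairs that the leader can enforce from a node need not form a convex set, so we cannot summarize them by a convex hull.

\subsection{Our contributions}

We give a new proof of the main theorem of~\cite{ABH}, stated here as Theorem~\ref{thm:dag}. Draw utility pairs in the plane with the follower on the horizontal axis, and let $X$ be the set of his utilities at the leaves. The enforceable pairs form a union of convex polygons. A leader node takes convex hulls of polygons, which creates no new vertices. A follower node cuts polygons along the vertical line at his maxmin value, which belongs to $X$. Hence \emph{all vertices of all the polygons lie on the $|X|$ vertical lines through the leaves}.

It therefore does not matter how many polygons there are, and we never compute them. We keep only the highest enforceable point on each of these lines, and the memory records which line the play is on.

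This replaces the most involved part of~\cite{ABH}, which builds graphs of mixed paths, tracks where they diverge and meet again, and assembles memory states from sets of recommended moves. Our memory set is $X$ itself, so its size needs no argument. The algorithm uses $O(n^4)$ arithmetic operations on a DAG with $n$ nodes, compared with the bound $O(n^5)$ in~\cite{ABH}. The proof also avoids the convexity of commitment sets, which is asserted in~\cite{ABH} but can fail (Example~\ref{ex:game}).

As a supplement, we deduce the extension in~\cite{ABH} to graphs with cycles, under the same assumptions as there: utilities are non-negative and an infinite play is worth zero.

\subsection{Related Work}

The planar picture, the recursion for commitment sets (Lemma~\ref{lem:step}), the sufficiency of mixing two actions, and the division into an upward and a downward pass come from the algorithm for trees in~\cite{LC}. Bo\v{s}ansk\'y et al.~\cite{BBHLM} point out that commitment sets need not be convex. They compute optimal \emph{correlated} commitments on trees by taking hulls and vertical cuts of one convex polygon per node, and they use tables of rounded utilities for approximation. Ling, Kolter and Fang~\cite{LKF} describe the upper boundary of that polygon as a function of the utility promised to the follower. Zhang, Cheng and Conitzer~\cite{ZCC} compute optimal correlated commitments in polynomial time on acyclic graphs, even with chance. Their method relies on the convexity that correlation provides, and the correlated optimum can exceed the SSE value.

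Using a promised utility as the state is a classical idea in dynamic contracting~\cite{SS}, and answering a deviation with the worst continuation is classical in repeated games~\cite{Abreu}. What we add is that the promises can be confined to $X$ without any loss (Lemmas~\ref{lem:polygons} and~\ref{lem:rec}). Our proof of Theorem~\ref{thm:dag} uses no result of these papers without proving it.

Sections~\ref{sec:games} and~\ref{sec:memory} set up games and memory. Section~\ref{sec:dag} proves the main theorem, Section~\ref{sec:dg} treats cycles, and Section~\ref{sec:end} concludes.

\section{Sequential games}\label{sec:games}

We use the model of~\cite{ABH} without chance nodes.

\begin{definition}\rm
A \emph{game} consists of a finite directed graph $G=(V,E)$, a root $v_0\in V$, an assignment of each non-leaf node to the leader (player~1) or the follower (player~2), and utilities $u_1,u_2:L\to\mathbb R$ on the set $L$ of leaves. The play starts at $v_0$. The owner of the current node $v$ picks the next node from the set $C(v)$ of its children.
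\end{definition}

Until Section~\ref{sec:dg}, the graph is a DAG. We write $X=\{u_2(\ell):\ell\in L\}$.

\textbf{Strategies and utilities.}
A \emph{history} is the sequence of nodes visited so far. A \emph{strategy} $\sigma_i$ assigns a distribution on $C(v)$ to each history ending in a node $v$ of player $i$. It is \emph{pure} if it never randomizes. A profile $\sigma=(\sigma_1,\sigma_2)$ has expected utilities $u_1(\sigma)$ and $u_2(\sigma)$, and its \emph{point} is $(x,y)=(u_2(\sigma),u_1(\sigma))$. All utility pairs below are written in this order, follower first.

\begin{definition}\rm
A strategy $\sigma_2$ is a \emph{best response} to $\sigma_1$ if it maximizes $u_2(\sigma_1,\cdot)$. An \emph{SSE} is a profile that maximizes $u_1$ among all profiles in which $\sigma_2$ is a best response to $\sigma_1$.
\end{definition}

\subsection{Preliminary results}

Call a profile \emph{admissible} if $\sigma_2$ is a pure best response to $\sigma_1$. By the standard argument of Kuhn~\cite{Kuhn}, it suffices to optimize over these profiles.

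\begin{lemma}\label{lem:pure}
If $\sigma_2$ is a best response to $\sigma_1$, then some pure best response to $\sigma_1$ gives the leader at least $u_1(\sigma_1,\sigma_2)$.
\end{lemma}

\begin{proof}
Let the follower draw his moves at all histories in advance, independently and according to $\sigma_2$. This expresses both utilities as averages over pure strategies. The drawn strategy is a best response with probability one, and it gives the leader at least her average with positive probability. \qed
\end{proof}

The \emph{commitment set} $S_v$ is the set of points of admissible profiles in the game started at $v$. The smallest first coordinate of a point of $S_v$ is
\[
\mu(v)=\min_{\sigma_1}\max_{\sigma_2}u_2(\sigma_1,\sigma_2),
\]
where the minimum is attained by continuity and compactness.

A profile $\sigma$ started at a non-leaf node $v$ consists of a distribution $\alpha$ on $C(v)$ and a \emph{continuation} profile $\sigma^w$ for each child $w$. Since strategies see the history, the continuations can be chosen independently of each other, even when the children have common descendants.

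\begin{lemma}\label{lem:step}
Let $v$ be a non-leaf node, and let $w$ range over $C(v)$.
\begin{enumerate}
\item[(a)] Suppose all continuations of $\sigma$ are admissible. If $v$ is a leader node, then $\sigma$ is admissible. If $v$ is a follower node, then $\sigma$ is admissible exactly when he moves with probability one to a single child that maximizes $u_2(\sigma^w)$.
\item[(b)] At a leader node, $\mu(v)=\min_w\mu(w)$ and
\[
S_v=\Big\{\sum_w\alpha_wp_w:\ \alpha\text{ is a distribution on }C(v),\ p_w\in S_w\Big\}.
\]
\item[(c)] At a follower node, $\mu(v)=\max_w\mu(w)$ and
\[
S_v=\Big\{(x,y)\in\bigcup_wS_w:\ x\ge\mu(v)\Big\}.
\]
\end{enumerate}
In particular, by induction from the leaves, $\mu(v)\in X$ for every node $v$.
\end{lemma}

\begin{proof}
The follower can optimize each continuation separately. His optimum at $v$ is therefore the $\alpha$-average of his optima in the continuations if $v$ is a leader node, and their maximum if $v$ is his own. This proves~(a).

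In an admissible profile, every continuation reached with positive probability is admissible, since otherwise the follower could improve on it. In the remaining continuations we can give him a pure best response without changing $\sigma_1$ or the point. So $S_v$ consists exactly of the points of the admissible profiles described in~(a).

At a leader node this is the set in~(b). At a follower node, a point $(x,y)\in S_w$ can be used exactly when every other child has a point with first coordinate at most $x$. As $x\ge\mu(w)$ holds anyway, this means $x\ge\max_{w'\in C(v)}\mu(w')$. In both cases, taking a leftmost point gives the formula for $\mu(v)$. \qed
\end{proof}

\section{Strategy profiles with Memory}\label{sec:memory}

\begin{definition}\rm
A \emph{strategy profile with memory} has a set $M$ of memory states, an initial state $m_0\in M$, and an update function $\mathcal M$. At node $v$ with memory $m$, the owner of $v$ uses a distribution on $C(v)$ that depends only on $(v,m)$. A move to $w$ changes the memory to $\mathcal M(m,v,w)$.
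\end{definition}

The memory is a deterministic function of the history, so this describes an ordinary profile. When we call it an SSE, we compare it with all history-dependent commitments and responses.

\subsection{Memory as a promise}

Our memory state will be the utility that the follower expects from the rest of the play. The leader can keep such a promise on average, by randomizing between a lower and a higher one. She needs two different moves to do so, because the memory learns the result only through her move.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.4,yscale=0.7,
 lead/.style={circle,draw,inner sep=1.5pt},
 foll/.style={rectangle,draw,inner sep=3pt}]
\node[foll](a) at (0,0){$v_0$};
\node(z) at (0,-1.6){$(5,0)$};
\node[lead](b) at (1,0){$v_2$};
\node[foll](c) at (2,1){$v_3$};
\node[foll](d) at (2,-1){$v_4$};
\node[foll](e) at (3,0){$v_5$};
\node[lead](f) at (4,1){$v_6$};
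\node[lead](g) at (4,-1){$v_7$};
\node(h) at (5.3,1.5){$(4,3)$};
\node(i) at (5.3,0.5){$(0,4)$};
\node(j) at (5.3,-0.5){$(0,2)$};
\node(k) at (5.3,-1.5){$(6,1)$};
\foreach \s/\t in {a/z,a/b,b/c,b/d,c/e,d/e,e/f,e/g,f/h,f/i,g/j,g/k}
  \draw[->] (\s)--(\t);
\end{tikzpicture}
\caption{The game of~\cite[Fig.~2]{ABH}, with the follower's utility written first. Circles belong to the leader and squares to the follower.}\label{fig:game}
\end{figure}

\begin{example}\label{ex:game}
In Fig.~\ref{fig:game}, the follower enters $v_2$ only if he is promised at least $5$. The set $S_{v_5}$ is the union of two segments, one from $(0,4)$ to $(4,3)$ and one from $(0,2)$ to $(6,1)$. At $v_2$ the leader can toss a fair coin, moving to $v_3$ with promise $4$ or to $v_4$ with promise $6$. This gives the point $(5,2)$.

Now delete $v_2,v_3,v_4$ and join $v_0$ directly to $v_5$. The point $(5,2)$ lies in the convex hull of $S_{v_5}$ but not in $S_{v_5}$, and the leader's SSE utility drops to $7/6$. The upward pass of~\cite{ABH}, as written, mixes any two stored points of a child, and so still returns $2$.
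\end{example}

\section{Algorithm for Games without Chance Nodes on a DAG}\label{sec:dag}

\begin{theorem}\label{thm:dag}
Every game on a DAG without chance nodes has an SSE given by a strategy profile with $k=|X|\le|V|$ memory states. It can be computed with $O(|E|k+|V|k^3)$ arithmetic operations and comparisons, and in polynomial time when the utilities are rational numbers given in binary.
\end{theorem}

The proof rests on the following lemma. An \emph{$X$-polygon} is a convex polygon, possibly a segment or a point, all of whose vertices have their first coordinate in $X$.

\begin{lemma}\label{lem:polygons}
Every $S_v$ is a finite union of $X$-polygons.
\end{lemma}

\begin{proof}
We use induction from the leaves, where $S_v$ is the single point $(u_2(v),u_1(v))$.

At a leader node, Lemma~\ref{lem:step}(b) shows that $S_v$ is the union of the polygons
\begin{equation}\label{eq:hull}
Q=\conv\bigcup_{w\in C(v)}P_w
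\end{equation}
over all ways to choose one polygon $P_w$ of $S_w$ for each child $w$. Every vertex of $Q$ is a vertex of some $P_w$.

At a follower node, Lemma~\ref{lem:step}(c) intersects the polygons of the children with the half-plane $x\ge\mu(v)$. Every new vertex has first coordinate $\mu(v)\in X$. \qed
\end{proof}

\textbf{Upward pass}

For $v\in V$ and $x\in X$, we compute the leader's best utility when the follower is promised exactly $x$:
\[
F(v,x)=\max\{y:(x,y)\in S_v\},\qquad\text{where }\max\emptyset=-\infty .
\]
The maximum exists by Lemma~\ref{lem:polygons}. By the definition of $\mu$, the entry $F(v,\mu(v))$ is finite and $F(v,x)=-\infty$ for $x<\mu(v)$. At a leaf, the only finite entry is $F(v,u_2(v))=u_1(v)$. At any other node, we consider two kinds of \emph{options} for $(v,x)$.
\begin{itemize}
\item A \emph{pure option} is a child $w$. Its value is $F(w,x)$.
\item A \emph{mixed option} $(w,a,w',b)$, available only at a leader node, consists of two distinct children $w,w'$ and numbers $a,b\in X$ with $a<x<b$. Its value is
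\[
\lambda F(w,a)+(1-\lambda)F(w',b),\qquad\text{where }\lambda=\frac{b-x}{b-a}.
\]
\end{itemize}

\begin{lemma}\label{lem:rec}
If $v$ is not a leaf and $x\in X$ satisfies $x\ge\mu(v)$, then $F(v,x)$ is the largest value of an option for $(v,x)$.
\end{lemma}

\begin{proof}
At a follower node this is Lemma~\ref{lem:step}(c), so let $v$ be a leader node. Since $\lambda a+(1-\lambda)b=x$, Lemma~\ref{lem:step}(b) shows that no option has value above $F(v,x)$.

Conversely, suppose $F(v,x)$ is finite. The point $q=(x,F(v,x))$ lies in a polygon $Q\subseteq S_v$ of the form~\eqref{eq:hull}, and no point of $Q$ is directly above it. So $q$ is a vertex of $Q$ or lies strictly inside a non-vertical edge. If $q$ belongs to some $P_w$, then the pure option $w$ has value at least $F(v,x)$. Otherwise $q$ lies inside an edge whose left and right ends are vertices of $P_w$ and $P_{w'}$, and $w\ne w'$ because $P_w$ is convex. These ends have first coordinates $a<x<b$ in $X$, and heights at most $F(w,a)$ and $F(w',b)$. Hence the mixed option $(w,a,w',b)$ has value at least $F(v,x)$. \qed
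\end{proof}

The upward pass computes $\mu$ by Lemma~\ref{lem:step} and $F$ by Lemma~\ref{lem:rec}, treating children before parents. It records a best option for each finite entry at a non-leaf node.

\textbf{Downward pass}

Let $M=X$, and let $m_0\in X$ maximize $F(v_0,\cdot)$. At a non-leaf node $v$ with memory $x$ and $F(v,x)$ finite, the owner of $v$ plays the recorded option.
\begin{itemize}
\item For a pure option $w$, the owner moves to $w$, and the memory stays $x$.
\item For a mixed option $(w,a,w',b)$, the leader moves to $w$ with probability $\lambda$ and to $w'$ otherwise. The memory becomes $a$ or $b$, respectively. This is a function of the move, since $w\ne w'$.
\item A move to any other child $w''$ sets the memory to $\mu(w'')$.
\end{itemize}
Every move, prescribed or not, leads to another finite entry. Pairs with $F(v,x)=-\infty$ thus never occur, and we define the profile arbitrarily there.

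We claim that if $F(v,x)$ is finite, then this profile, started at $v$ with memory $x$, is admissible and has the point $(x,F(v,x))$. This is clear at a leaf. At any other node, the claim holds for all continuations by induction, so the point is $(x,F(v,x))$ by Lemma~\ref{lem:rec}. Admissibility follows from Lemma~\ref{lem:step}(a): at a follower node, the prescribed move gives him $x$, while any other move gives him $\mu(w'')\le\mu(v)\le x$.

Finally, a polygon attains its greatest height at a vertex. By Lemma~\ref{lem:polygons}, no point of $S_{v_0}$ is therefore higher than $F(v_0,m_0)$. Our profile maximizes $u_1$ among admissible profiles, so it is an SSE by Lemma~\ref{lem:pure}.

\textbf{Runtime Analysis}

Computing $\mu$, evaluating the pure options and writing out the profile take $O(|E|k)$ operations. Within the same bound we find, for every leader node with at least two children and every $a\in X$, the two children with the largest $F(\cdot,a)$. In a mixed option we may take $w$ among the best two for $a$, since one of them differs from $w'$. Likewise, we may then take $w'$ among the best two for $b$. Each of the $|V|k$ entries thus needs only $O(k^2)$ mixed options, which gives the stated count.

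For rational input, scale the utilities to integers, and let $D$ be the product of the differences $b-a$ over all $a<b$ in $X$. Then $D$ has polynomially many bits, and every $D\lambda$ is an integer. By induction, $D^hF(v,x)$ is an integer for each finite entry, where $h<|V|$ is the length of a longest path from $v$. Also $|F(v,x)|\le\max_{\ell\in L}|u_1(\ell)|$. So all numbers have polynomial length. This completes the proof of Theorem~\ref{thm:dag}. \qed

\begin{example}
For the game in Fig.~\ref{fig:game} we have $X=\{0,4,5,6\}$, and the table of $F$ at the non-leaf nodes is
\[
\begin{array}{c|ccccc}
x&\quad v_7\quad&\quad v_6\quad&\ v_5,v_4,v_3\ &\quad v_2\quad&\quad v_0\quad\\ \hline
0&2&4&4&4&-\infty\\
4&4/3&3&3&3&-\infty\\
5&7/6&-\infty&7/6&2&2\\
6&1&-\infty&1&1&1
\end{array}
\]
The initial memory is $5$. The entry $F(v_2,5)=2$ comes from the mixed option $(v_3,4,v_4,6)$.
\end{example}

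\section{Algorithm for Games without Chance Nodes on Directed Graphs}\label{sec:dg}

We now allow cycles. The table can no longer be filled in one pass, so we read its options as the actions of a Markov decision process (MDP).

\begin{theorem}\label{thm:dg}
Consider a game on a directed graph without chance nodes, in which utilities are non-negative rationals and an infinite play gives both players zero. It has an SSE with at most $|V|+2$ memory states, computable in polynomial time.
\end{theorem}

We use one textbook fact~\cite[Section~10.6]{BK}. In a finite MDP with rational probabilities, some deterministic memoryless policy maximizes the probability of reaching a given target from every state, and such a policy can be computed in polynomial time. The same holds for non-negative rational rewards paid on termination: scale them into $[0,1]$ and read them as probabilities of a last step to the target.

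\begin{proof}
Turn every node that cannot reach a leaf into a leaf $(0,0)$, and let $X$ consist of $0$ and the follower's leaf utilities. Let $\nu(v)$ be his largest utility at a leaf reachable from $v$. Lemma~\ref{lem:pure} and its proof remain valid.

\underline{Punishment:}
To define $\mu$, start from $u_2$ at the leaves and $0$ elsewhere, and iterate the min and max equations of Lemma~\ref{lem:step}. The values never decrease and stay in $X$, so they stabilize within $|V||X|$ rounds. By induction on the rounds, the follower can secure $\mu(v)$ from $v$. In particular $\mu(v)\le\nu(v)$.

The leader \emph{punishes} by always moving to a child of least $\mu$. Then $\mu$ never increases along the play, so from $v$ the follower gets at most $\mu(v)$. Conditioning on his first deviation gives the following test.

\begin{quote}
$(*)$ Suppose $\sigma_2$ is pure, the leader punishes after any deviation from it, and the follower expects at least $\mu(v)$ after every history of positive probability ending in a node $v$ of his. Then $\sigma$ is admissible.
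\end{quote}

\underline{Construction:}
The states of the MDP are the pairs $(v,x)$ with $x\in X$ and $\mu(v)\le x\le\nu(v)$. At a leaf $\ell$ the process stops with reward $u_1(\ell)$. At any other state, an action either moves to a state $(w,x')$ with $w\in C(v)$ and $x'\ge x$, or, at a leader node, plays a mixed option for which $(w,a)$ and $(w',b)$ are states. Every state can reach a leaf: raise the promise to $\nu(v)$ and follow a path to a leaf attaining it. Let $W(v,x)\ge0$ be the optimal expected reward, and let $W^*=W(v_0,m_0)$ be its maximum over the states at $v_0$.

Compute an optimal policy. At each state from which it cannot terminate, replace its action by the first step of a shortest route to a leaf in the MDP. No terminating run is lost, so the policy stays optimal. It can now terminate from every state, and hence does so with probability one.

Let both players follow this policy from $(v_0,m_0)$, with the promise as memory. Any unprescribed move sets the memory permanently to one extra state, in which the leader punishes and the follower makes arbitrary fixed moves. Under the policy the promise is bounded, never decreases in conditional expectation, and ends equal to the follower's utility. So at $(v,x)$ he expects at least $x\ge\mu(v)$. By $(*)$ the profile is admissible, and it gives the leader $W^*$.

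\underline{Optimality:}
Unroll the game for $T$ moves into a DAG $G_T$ with nodes $v^t$ for $0\le t\le T$, edges $v^t\to w^{t+1}$ for $w\in C(v)$ and $t<T$, and root $v_0^0$. For each non-leaf $v$, make $v^T$ a leader node with two new leaves $(\mu(v),0)$ and $(\nu(v),0)$. All other copies keep their owners and utilities. Then $\mu(v^t)=\mu(v)$, and no leaf below $v^t$ gives the follower more than $\nu(v)$. So each finite entry $F(v^t,x)$ in the table of $G_T$ corresponds to a state $(v,x)$.

These entries satisfy $F(v^t,x)\le W(v,x)$. This is clear at copies of leaves, and at $t=T$ because $W\ge0$. It follows elsewhere by backward induction, since the best option in Lemma~\ref{lem:rec} is an action of the MDP. Thus the leader's SSE utility in $G_T$ is at most $W^*$.

Now let $\sigma$ be any admissible profile of the original game. After a history of positive probability ending in $v$, the follower expects between $\mu(v)$ and $\nu(v)$. Play $\sigma$ in $G_T$, with the leader choosing $(\nu(v),0)$ at $v^T$, except that she punishes after any deviation from $\sigma_2$. The follower's expectations at histories of positive probability do not decrease, so this profile is admissible by $(*)$. It gives the leader the part of $u_1(\sigma)$ earned on plays of at most $T$ moves, and this part is therefore at most $W^*$. Letting $T\to\infty$ gives $u_1(\sigma)\le W^*$. By Lemma~\ref{lem:pure}, the constructed profile is an SSE. \qed
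\end{proof}

\section{Concluding remarks}\label{sec:end}

On a DAG without chance nodes, an optimal commitment only needs to remember one of the follower's leaf utilities. This one fact gives both the linear memory and the polynomial algorithm.

The argument also shows where chance nodes interfere. Averaging polygons with fixed weights creates vertices with new first coordinates, so Lemma~\ref{lem:polygons} fails. This agrees with the NP-hardness of games with chance, which holds already on trees~\cite{LC}. We do not address the approximation of such games discussed in~\cite{ABH}.

\end{document}
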